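# On the Limits of Path Existence Criteria: Information Inequalities Govern the Composition of Diffusion Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models on overlapping sets of coordinates are often combined by multiplying positive and negative powers of their densities. Lee et al. showed that one linear inequality per coordinate keeps such a product normalizable, for compactly supported data and before the data endpoint. We determine what must replace their test when either restriction is removed. In our setting the experts are marginals of one density, they share a noise schedule, and the exponents on each coordinate sum to one, so their test always passes.

We prove that the path is normalizable for all data if and only if the exponents satisfy a monotonicity condition and form a *linear information inequality*. Suppose this fails, the exponents have total one, and the numerator experts are connected by overlaps. We then construct compactly supported data that the composition reproduces exactly at the endpoint, while the path tends to total variation distance one from that endpoint. No exponent correction that vanishes continuously at the endpoint prevents this. Finally, the admissible exponents form a polyhedron only in dimension at most three. By a recent undecidability theorem for information inequalities, no algorithm recognizes them.

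## 1. Introduction

Pretrained diffusion models can be combined at inference time by following a path $p_t^*\propto\prod_i(q_t^{(i)})^{\gamma_i}$ with a weighted particle system (Skreta et al., 2025). The experts often see different coordinates, such as a molecular scaffold and the whole ligand, or overlapping patches of an image. Negative exponents compensate for the overlaps.

Lee et al. (2025) observed that such a product may be non-normalizable between two valid endpoints, and called this *Marginal Path Collapse*. Their Path Existence Criterion (PEC) excludes collapse by checking one linear inequality per coordinate. Their method ACE enforces these inequalities by varying the exponents in time.

**The remaining gap.** The PEC requires compact support and assumes integrability at the endpoint $t=1$. It also does not say whether $p_t^*$ approaches $p_1^*$. One would like an equally simple test on the exponents that settles these points. We show that there is none, even for exact marginals of a single law under a single schedule. All results below concern that setting, with exponents summing to one on each coordinate.

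**1. Exact criterion.** Endpoint integrability for all compactly supported data is equivalent to path existence for all data. Both hold exactly when the exponents are *safe*: they satisfy a finite monotonicity condition and form an information inequality (Theorem 2.1).

**2. Failure that exponent correction cannot repair.** For unsafe exponents with total one and connected numerators, we construct data for which the composition is exact at both endpoints. In one example the support is compact and the path does not converge to its endpoint. In another the support is unbounded and the path collapses at every $t\in(0,1)$. Both failures persist under small changes of the exponents (Theorem 2.2).

**3. No finite test.** In dimension $d\ge4$, no finite list of linear inequalities describes the safe exponents. With $d$ part of the input, safety is undecidable (Theorem 2.5).

| | PEC (Lee et al., 2025) | This paper |
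|---|---|---|
| Experts | Arbitrary targets and schedules | Marginals of one law, one schedule |
| Support | Compact | Arbitrary |
| Integrability at $t=1$ | Assumed | Characterized, over all data |
| Test | $d$ linear inequalities | Not polyhedral for $d\ge4$ |

## 2. Method

**Step 1.** Express the normalizer of a discrete composition through entropies and relative entropies.

**Step 2.** Amplify any violation by tensor powers, and embed it in a density where it is visible only after noise is added.

**Step 3.** Encode an arbitrary information inequality as a guidance term.

### 2.1. Preliminaries: Ratios of Marginals

Let $\mathcal P$ be the family of nonempty subsets of $[d]$. For a density or probability mass function (pmf) $f$ in $d$ variables, let $f^I$ be its marginal on $I$. For $\gamma\in\mathbb R^{\mathcal P}$ define

$$\Phi_\gamma[f](x)=\prod_{I:\,\gamma_I\ne0}f^I(x_I)^{\gamma_I},\qquad z_\gamma(f)=\int\Phi_\gamma[f].$$

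The integral is a sum when $f$ is a pmf. We set $\Phi_\gamma[f]=0$ wherever a marginal in the product vanishes.

Let the data $X$ have density $q$ on $\mathbb R^d$. Let $q_t$ be the density of $\alpha_tG+\beta_tX$, where $G$ is an independent standard Gaussian. The schedules are continuous and positive on $(0,1)$, and run continuously from $(\alpha_0,\beta_0)=(1,0)$ to $(\alpha_1,\beta_1)=(0,1)$. The experts are the marginals $q_t^I$, and the composed path is

$$h_t=\Phi_\gamma[q_t],\qquad Z_t=\int h_t,\qquad p_t^*=h_t/Z_t.$$

Under an exponent schedule, $\gamma$ is replaced by $\gamma(t)$.

**Definition 2.1.**

- The vector $\gamma$ is *balanced* if $\sum_{I\ni k}\gamma_I=1$ for every $k$. Equivalently, $h_0$ is the standard Gaussian.
- It is *regular* if, in addition, $\sum_I\gamma_I=1$ and any two coordinates are joined by a chain of overlapping sets with positive exponents.
- A density $q$ is *exact* if $h_1=q$.

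For compactly supported $q$ and fixed $t<1$, we have $\log q_t^I(x_I)=-|x_I|^2/(2\alpha_t^2)+O(1+|x|)$. Hence $Z_t<\infty$ whenever

$$C_k(t)=\alpha_t^{-2}\sum_{I\ni k}\gamma_I(t)>0\quad\text{for all }k.$$

This is the PEC in our setting. Every balanced vector satisfies it.

### 2.2. What the PEC Does Not See

Cover a $3\times3$ image by its four $2\times2$ patches. Inclusion–exclusion assigns exponent $+1$ to each patch, $-1$ to each of the four two-pixel overlaps, and $+1$ to the center. This vector is regular.

Let the center be constant, and let the other eight pixels all equal one uniform variable on $[K]$. The patch and overlap factors cancel, so each of the $K$ configurations receives mass one. The normalizer is $K$. In terms of entropy, inclusion–exclusion gives $0$ while the true value is $\log K$.

At noise level $\alpha_t$, a bounded interval holds about $1/\alpha_t$ distinguishable values. This suggests that undercounting entropy can make $Z_t$ diverge as $t\to1$. The next two subsections prove this.

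### 2.3. The Exact Criterion

A family $U\subseteq\mathcal P$ is an *up-set* if it contains every superset of each of its members. Write $\gamma(U)=\sum_{I\in U}\gamma_I$, and let $H$ denote Shannon entropy.

**Definition 2.2.** A balanced vector $\gamma$ is *safe* if it satisfies both of the following.

- **(U)** $\gamma(U)\ge0$ for every up-set $U$.
- **(E)** $\sum_I\gamma_IH(Y_I)\ge H(Y_1,\dots,Y_d)$ for every finitely valued random vector $Y$.

**Theorem 2.1 (Exact criterion).** *For balanced $\gamma$, the following are equivalent.*

*(a) $\gamma$ is safe.*

*(b) $Z_t\le1$ for every density $q$ and every $t\in[0,1]$.*

*(c) $\sup_{t<1}Z_t<\infty$ for every compactly supported $q$.*

*(d) $h_1$ is integrable for every compactly supported $q$.*

*(e) $Z_t<\infty$ for every density $q$ and every $t\in(0,1)$.*

*If these hold and $q$ is exact, then $p_t^*\to q$ in total variation as $t\to1$.*

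The proof is in Appendices A and B.

### 2.4. Exponent Correction Cannot Repair an Unsafe Composition

Define the *blow-up exponent*

$$\kappa(\gamma)=\sup\Big\{\frac{\log z_\gamma(P)}{\log K}:\ K\ge2,\ P\text{ a positive pmf on }[K]^d\Big\}.$$

Lemma A.1 shows that a balanced $\gamma$ is unsafe exactly when $\kappa(\gamma)>0$.

**Theorem 2.2 (Failure with exact endpoints).** *Let $\gamma$ be regular and unsafe, and let $0<\kappa'<\kappa(\gamma)$. There are $\varepsilon_0\in(0,1)$ and two exact densities with the following properties.*

*(i) The first density $q$ has compact support. Consider any exponent schedule with $\|\gamma(t)-\gamma\|_1\le\varepsilon_0$ near $t=1$. Then*

$$\alpha_t^{-\kappa'}\le Z_t<\infty\qquad\text{for all }t<1\text{ close to }1,$$

*and $p_t^*(S)\to0$ for every compact subset $S$ of the open set $\{q>0\}$. In particular, $\mathrm{TV}(p_t^*,q)\to1$, and $p_t^*$ does not converge weakly to $q$.*

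*(ii) The second density is $C^\infty$ and satisfies $\mathbb E|X|^{\kappa'}<\infty$. For it, $\Phi_{\gamma'}[q_t]$ is non-integrable for every $t\in(0,1)$ and every $\gamma'$ with $\|\gamma'-\gamma\|_1\le\varepsilon_0$.*

**Interpretation.** The first example satisfies every hypothesis of the PEC, and its endpoint factorization is exact. Nevertheless, the law at the stopping time does not approach the target. One density defeats all schedules with $\gamma(t)\to\gamma$, including every fixed ACE bump and schedules chosen with knowledge of the data. The second example is Marginal Path Collapse with a common noise schedule and $C_k(t)>0$ throughout.

The rate in (i) is optimal when (U) holds strictly.

**Proposition 2.3 (Matching upper bound).** *Let $\gamma$ be balanced, with $\gamma(U)>0$ for every nonempty up-set. If $q$ is supported in $[-r,r]^d$ and $\sigma=\alpha_t/\beta_t\in(0,1/2]$, then*

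$$Z_t\le C(\gamma,r)\,\big(\sigma^{-1}\sqrt{\log(1/\sigma)}\big)^{\kappa(\gamma)}.$$

These two results are proved in Appendices B and C.

### 2.5. No Finite Test Exists

Call $c\in\mathbb R^{\mathcal P}$ an *information inequality* if $\sum_Ic_IH(Y_I)\ge0$ for every finitely valued $Y$. Let $\mathbf e$ be the exponent vector of the single expert on $[d]$. The vector $\mathbf e+\omega c$ describes guidance at scale $\omega$:

$$h_t=q_t\Big(\prod_I(q_t^I)^{c_I}\Big)^\omega.$$

Every nonempty up-set contains $[d]$, so Definition 2.2 gives the following.

**Corollary 2.4 (Safe guidance).** *Suppose $\sum_{I\ni k}c_I=0$ for all $k$, and let $\omega>0$. Then $\mathbf e+\omega c$ is safe if and only if $c$ is an information inequality and $1+\omega c(U)\ge0$ for every nonempty up-set $U$.*

Thus every information inequality with zero coordinate sums is a safe guidance direction at small scales. Every other direction with zero coordinate sums is unsafe at all positive scales.

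**Theorem 2.5 (No finite test).**

*(a) The safe vectors in dimension $d$ form a polyhedron if and only if $d\le3$.*

*(b) No algorithm decides, given $d$ and a rational regular $\gamma$, whether $\gamma$ is safe. The safe instances are not recursively enumerable.*

*(c) No algorithm decides, given $d$ and a rational balanced $\gamma$, whether $h_1$ is integrable for every compactly supported $C^\infty$ density.*

Appendix D states the external results that we use and gives the reductions.

## 3. Examples

**Chains of patches.** On a junction tree, assign $+1$ to each bag and $-1$ to each separator. Then $\Phi_\gamma[f]$ is a product of successive conditional densities, so $z_\gamma(f)\le1$. Such compositions are safe by Theorem 2.1.

**A grid of patches.** In Section 2.2, label the overlaps $O_1,\dots,O_4$ cyclically, and let $A_j$ be the patch containing $O_j$ and $O_{j+1}$. An up-set containing $O_j$ contains $A_j$, so (U) holds. The chain rule gives

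$$H(Y)\le H(Y_{O_1})+\sum_jH(Y_{A_j}\mid Y_{O_j}).$$

Therefore $H(Y)-\sum_I\gamma_IH(Y_I)\le H(Y_{O_1}\mid Y_{\rm center})\le\log K$, and the example in Section 2.2 attains equality. Lemma A.1 gives $\kappa=1$. So Theorem 2.2 already applies to four overlapping patches, with any $\kappa'<1$.

**A non-Shannon guidance term.** The inequality of Zhang and Yeung (1998) is

$$2I(Y_3;Y_4)\le I(Y_1;Y_2)+I(Y_1;Y_3,Y_4)+3I(Y_3;Y_4\mid Y_1)+I(Y_3;Y_4\mid Y_2).$$

Suppressing $t$, it corresponds to

$$h=q\left(\frac{(q^{13}q^{14}q^{34})^3\,q^{23}q^{24}}{q^{12}\,(q^{134})^4\,q^{234}\,q^{\{1\}}\,(q^{\{3\}}q^{\{4\}})^2}\right)^{\omega}.$$

The up-set generated by $12$, $134$ and $234$ has $c(U)=-6$. This is the minimum: the singletons contribute at least $-5$ in total, and including any of $\{1\},\{3\},\{4\}$ forces positive pair terms worth at least $6$. For $\omega\ge0$, the composition is therefore safe exactly when $\omega\le1/6$. For $\omega>0$, condition (E) here does not follow from Shannon's inequalities.

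## 4. Discussion

**Conditional experts.** Conditioning the data on an event $A$ gives $q_t^I(\cdot\mid A)\le q_t^I/\mathbb P(A)$. Suppose the numerator experts, with exponents $g_i>0$, are conditioned on events $A_i$, and the denominators are unconditional. Add up the exponents that share a coordinate set. If the resulting vector is safe, then $Z_t\le\prod_i\mathbb P(A_i)^{-g_i}$ for all $t<1$, whatever the support. With exact experts and one schedule, the checkerboard and scaffold compositions of Lee et al. reduce to $\mathbf e$ and satisfy this bound.

**Scope.** Our results are consistent with the PEC and show that its restrictions are essential. A common schedule is a special case of heterogeneous schedules. Theorem 2.5 therefore also obstructs exact tests for heterogeneous compositions of marginals. Useful sufficient conditions remain available, for example by proving (E) from Shannon's inequalities.

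**Limitations.** The criterion is a worst-case statement over data, and an unsafe vector may behave well on a particular dataset. We do not require the densities in Theorem 2.2 to be bounded. Convergence to the endpoint is proved only for exact data. The results concern the path that a sampler is asked to follow, and do not address particle error or learned scores.

## 5. Related Work

**Composition of diffusion models.** The closest work is Lee et al. (2025). DiffCollage (Zhang et al., 2023) composes marginal experts on factor graphs. Soiffer et al. (2026) assume endpoint integrability in general and characterize it for centered Gaussians. The proposal-fitting method of Lee et al. (2026) assumes a valid path. We know of no earlier characterization of normalizability over all data for signed compositions of marginals.

**Integral and entropy inequalities.** For nonnegative exponents, Theorem 2.1(b) follows from Finner's inequality (1992). The variational step in Lemma A.1 is the standard duality between integral and entropy inequalities (Carlen and Cordero-Erausquin, 2009). The role of up-sets for relative entropies is due to Ibinson, Linden and Winter (2007). Entropic bounds for database joins are closely related (Abo Khamis, Ngo and Suciu, 2017). Lemma 4.4 of the same authors' 2025 paper yields the discrete normalizer bound for products of conditionals certified by Shannon's inequalities.

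Our contribution is the equivalence along the diffusion path, the construction with exact endpoints that survives exponent correction, and the sharp rate. Non-polyhedrality and undecidability of information inequalities are results of others, which we transfer.

## 6. Conclusion

For balanced compositions of diffusion marginals, the PEC is simple because compact support and positive noise leave only the Gaussian tails to check. Once either restriction is removed, normalizability for all data depends on the full family of information inequalities. For regular exponents, a violation can also separate the path from an exact endpoint, and no correction that vanishes continuously at the endpoint restores convergence.

## Appendix A. From Entropy to Normalizers

Throughout the appendices $\gamma$ is balanced. Then $\sum_I\gamma_I|I|=d$, so $z_\gamma$ is invariant under dilations.

Let $I\mapsto D_I\in[0,\infty]$ be nondecreasing under inclusion and finite wherever $\gamma_I\ne0$. Then

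$$\sum_{I:\,\gamma_I\neq0}\gamma_ID_I=\int_0^\infty\gamma(\{I:D_I>s\})\,ds,\tag{A.1}$$

and each family in the integrand is an up-set. For a pmf $R$, write $\delta(R)=H(R)-\sum_I\gamma_IH(R^I)$.

**Lemma A.1.** *If (U) fails, then $\kappa(\gamma)=\infty$. If (U) holds, then*

$$\kappa(\gamma)=\sup\Big\{\frac{\delta(R)}{\log K}:\ K\ge2,\ R\text{ a pmf on }[K]^d\Big\}\in[0,\infty),$$

*and for every pmf $P$ on $\mathbb Z^d$ and every lattice cube $F$ with $K\ge2$ points per side,*

$$\sum_{y\in F}\Phi_\gamma[P](y)\le K^{\kappa(\gamma)}.\tag{A.2}$$

*In particular, $\gamma$ is safe if and only if $\kappa(\gamma)=0$.*

*Proof.* Suppose $\gamma(U)<0$ for an up-set $U$. Put mass $\epsilon$ on every point of $\{0,1\}^d$. For each $J\subseteq[d]$ outside $U$, including $J=\emptyset$, add unit mass at the indicator vector of $[d]\setminus J$. Normalize to obtain a positive pmf $P_\epsilon$.

The atom belonging to $J$ vanishes on $I$ exactly when $I\subseteq J$. As $\epsilon\to0$, it follows that $P_\epsilon^I(0)\asymp\epsilon$ for $I\in U$ and $P_\epsilon^I(0)\asymp1$ for $I\notin U$. Hence $z_\gamma(P_\epsilon)\ge\Phi_\gamma[P_\epsilon](0)\asymp\epsilon^{\gamma(U)}\to\infty$.

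Now assume (U), and call the displayed supremum $\kappa_H$. A point mass shows that $\kappa_H\ge0$. It is finite because every entropy involved is at most $d\log K$. For positive $P$, Jensen's inequality gives

$$\log z_\gamma(P)=\log\mathbb E_P\frac{\Phi_\gamma[P]}{P}\ge\mathbb E_P\log\frac{\Phi_\gamma[P]}{P}=\delta(P).$$

Since $\delta$ is continuous, $\kappa\ge\kappa_H$.

Conversely, let $S$ be the sum in (A.2), which we may assume positive. Set $R=\Phi_\gamma[P]\mathbf 1_F/S$ and $D_I=\mathrm{KL}(R^I\|P^I)$. Data processing shows that $D_I$ is nondecreasing. It is finite when $\gamma_I\ne0$, because then $P^I>0$ on the finite support of $R$. By (A.1) and (U),

$$\log S=H(R)+\mathbb E_R\log\Phi_\gamma[P]=\delta(R)-\sum_{I:\,\gamma_I\neq0}\gamma_ID_I\le\kappa_H\log K.$$

This proves $\kappa\le\kappa_H$ and (A.2). ∎

**Proof of Theorem 2.1, forward implications.** Suppose $\gamma$ is safe, and let $f$ be any density. Let $f_j$ be its average over dyadic cubes of side $2^{-j}$, and let $P_j$ be the pmf of the cube index. Balance and (A.2), with $F\uparrow\mathbb Z^d$, give $z_\gamma(f_j)=z_\gamma(P_j)\le1$.

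Each $f_j^I$ is the dyadic average of $f^I$, so it converges to $f^I$ almost everywhere. Thus $\Phi_\gamma[f]\le\liminf_j\Phi_\gamma[f_j]$ almost everywhere, and Fatou's lemma gives $z_\gamma(f)\le1$. Taking $f=q_t$ proves (a)⇒(b). Clearly (b) implies (c) and (e).

As $t\to1$, we have $q_t^I\to q^I$ in $L^1$. Every sequence of times tending to $1$ therefore has a subsequence along which all marginals converge almost everywhere. Along that subsequence $\liminf h_t\ge h_1$ almost everywhere, so Fatou's lemma gives (c)⇒(d).

If (b) holds and $h_1=q$, then along the same subsequence

$$\|h_t-q\|_1=Z_t-1+2\int(q-h_t)_+\le2\int(q-h_t)_+\longrightarrow0$$

by dominated convergence. The sequence was arbitrary, so $h_t\to q$ in $L^1$. Hence $Z_t\to1$ and $p_t^*\to q$ in total variation. ∎

## Appendix B. Hiding a Violation Below the Noise Level

### B.1. Construction

Let $\gamma$ be unsafe and $0<\kappa'<\kappa(\gamma)$. Choose a positive pmf $P$ on $[K]^d$ with $\zeta:=z_\gamma(P)>K^{\kappa'}$. Regard the tensor power $P_m=P^{\otimes m}$ as a pmf on $[K^m]^d$. Then $z_\gamma(P_m)=\zeta^m$ and $\min P_m=(\min P)^m$.

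For a parameter $\rho>1$, put

$$a_m=(\rho-1)\rho^{-m}\quad(m\ge1),\qquad\Gamma=\sum_I\gamma_I,\qquad\lambda=\zeta\rho^{-\Gamma}.$$

We place $P_m$ on the points $v_{m,y}=u_m(1,\dots,1)+L_my$, for $y\in[K^m]^d$, in one of two layouts.

| Layout | $u_m$ | $L_m$ |
|---|---|---|
| Compact | $1/m$ | $K^{-m}/(4m^2)$ |
| Wide | $m^2K^m$ | $m^2$ |

Let $\ell_m=K^{-2m}L_m\le L_m/4$ and $Q_{m,y}=v_{m,y}+[0,\ell_m]^d$.

Along each axis the blocks are ordered monotonically in $m$. The points of blocks $m$ and $m+1$ are separated by at least $\max(L_m,L_{m+1})$. Indeed, the gap is at least $1/(4m^2)$ in the compact layout, and $u_m+K^mL_m\le u_{m+1}$ in the wide layout. This gives the following separation property.

**(S)** If $x'\in Q_{m',y'}$, then $|x'_k-(v_{m,y})_k|\ge L_m/2$ unless $m'=m$ and $y'_k=y_k$.

The data density is

$$q=\sum_{m\ge1}\sum_ya_mP_m(y)\,\psi_{m,y},$$

where $\psi_{m,y}$ is a product of $d$ one-dimensional $C^\infty$ densities and is supported in $Q_{m,y}$. We use two choices of these bumps.

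- *Aligned.* For each $m$, the function $\psi_{m,y}(v_{m,y}+\cdot)$ does not depend on $y$.
- *Staggered.* Split $[0,\ell_m]$ into $K^{md}$ intervals, one for each $y$. Every factor of $\psi_{m,y}(v_{m,y}+\cdot)$ is supported in the interior of the interval assigned to $y$.

**Lemma B.1 (Endpoint).** *With aligned bumps, $Z_1\ge\sum_ma_m^\Gamma\zeta^m$. With staggered bumps and regular $\gamma$, the density $q$ is exact.*

*Proof.* With aligned bumps, (S) gives $q^I=a_mP_m^I(y_I)\psi_{m,y}^I$ on $\{\psi_{m,y}>0\}$. By balance, $h_1=a_m^\Gamma\Phi_\gamma[P_m](y)\psi_{m,y}$ there. Integrating and summing proves the first claim.

With staggered bumps, any single coordinate of a data point determines its label $(m,y)$. So $q^I(x_I)>0$ forces all coordinates in $I$ to carry the same label. By connectedness, all numerator factors are positive only if $\psi_{m,y}(x)>0$ for a single $(m,y)$. At such a point $q^I=a_mP_m(y)\psi^I_{m,y}>0$ for every $I$. Since $\Gamma=1$,

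$$h_1=(a_mP_m(y))^\Gamma\psi_{m,y}=q.$$

At all other points both $h_1$ and $q$ vanish. ∎

In particular, the staggered density has positive denominators wherever all its numerators are positive. The next lemma shows that noise erases the staggering and exposes $P_m$.

**Lemma B.2 (After noise).** *Fix a layout and a choice of bumps. There are $m_0$ and $M,c_0>0$ such that the following holds. If $m\ge m_0$, $\ell_m\le\sigma\le L_m/m$, and $f=q*\mathcal N(0,\sigma^2\mathrm{Id})$, then every $\gamma'\in\mathbb R^{\mathcal P}$ satisfies*

$$z_{\gamma'}(f)\ge c_0\lambda^m\exp\big(-\|\gamma'-\gamma\|_1(Mm+d|\log\sigma|)\big).\tag{B.1}$$

*Proof.* Fix $y$, a point $x\in v_{m,y}+[0,\sigma]^d$, and $I\in\mathcal P$. We have

$$(2\pi\sigma^2)^{|I|/2}f^I(x_I)=\mathbb E\exp\big(-|x_I-X_I|^2/(2\sigma^2)\big).$$

The components $(m,y')$ with $y'_I=y_I$ have total mass $a_mP_m^I(y_I)$. On them $|x_k-X_k|\le\sigma$ for $k\in I$, so the integrand lies in $[e^{-d/2},1]$.

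On every other component, (S) gives some $k\in I$ with $|x_k-X_k|\ge(m/2-1)\sigma$. These components contribute at most $e^{-(m/2-1)^2/2}$ in total, which is below $a_m(\min P)^m$ for large $m$. Consequently

$$f^I(x_I)\asymp\sigma^{-|I|}a_mP_m^I(y_I),$$

with constants depending only on $d$. It follows that, for suitable $c_1,M>0$,

$$\Phi_\gamma[f](x)\ge c_1\sigma^{-d}a_m^\Gamma\Phi_\gamma[P_m](y),\qquad|\log f^I(x_I)|\le Mm+d|\log\sigma|.$$

The second bound controls the ratio $\Phi_{\gamma'}[f]/\Phi_\gamma[f]$. The cubes $v_{m,y}+[0,\sigma]^d$ are disjoint as $y$ varies, and integrating over them gives (B.1). ∎

To return to the interpolant, take $\sigma=\alpha_t/\beta_t$. A change of variables gives

$$z_{\gamma'}(q_t)=\beta_t^{\,d-\sum_I\gamma'_I|I|}\,z_{\gamma'}(f).\tag{B.2}$$

### B.2. Proofs of the Lower Bounds

**Proof of Theorem 2.1, remaining implications.** Let $\gamma$ be unsafe, and take $\rho$ close enough to $1$ that $\lambda>1$. The compact layout with aligned bumps has $Z_1=\infty$ by Lemma B.1, so (d) fails.

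In the wide layout, any fixed $\sigma>0$ satisfies $\ell_m\le\sigma\le L_m/m$ for all large $m$. Letting $m\to\infty$ in (B.1) gives $Z_t=\infty$ for every $t\in(0,1)$, so (e) fails. Thus each of (d) and (e) implies (a). ∎

**Proof of Theorem 2.2.** Here $\Gamma=1$. Both densities use staggered bumps, so they are exact by Lemma B.1. We take $\varepsilon_0<1$ small enough for both parts.

*(i)* Use the compact layout, with $\rho>1$ chosen so that $\lambda=\zeta/\rho>K^{\kappa'}$. Since $\varepsilon_0<1$, all $C_k(t)$ are positive near $t=1$, and so $Z_t<\infty$.

For small $\sigma=\alpha_t/\beta_t$, let $m$ be the largest integer with $\sigma\le L_m/m$. Then

$$\frac{K^{-m-1}}{4(m+1)^3}<\sigma\le\frac{K^{-m}}{4m^3}.$$

Thus $\sigma\ge\ell_m$ for $t$ near $1$, and $\log(1/\alpha_t)\sim\log(1/\sigma)\sim m\log K$. By (B.1) and (B.2),

$$\liminf_{t\to1}\frac{\log Z_t}{\log(1/\alpha_t)}\ge\frac{\log\lambda-\varepsilon_0M}{\log K}-\varepsilon_0d.$$

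The right side exceeds $\kappa'$ when $\varepsilon_0$ is small.

The sum defining $q^I$ is locally finite on $(0,\infty)^{|I|}$, so $q^I$ is continuous there. On a compact set $S\subset\{q>0\}$, each $q_t^I$ therefore converges uniformly to the positive function $q^I$. The exponents are bounded near $t=1$, so $h_t$ stays bounded on $S$. Since $Z_t\to\infty$, we obtain $p_t^*(S)\to0$.

Choosing $q(S)$ close to one gives the total variation claim. Testing against a nonzero, nonnegative continuous function with compact support in $\{q>0\}$ rules out weak convergence.

*(ii)* Use the wide layout with $K^{\kappa'}<\rho<\zeta$. The sum defining $q$ is locally finite, so $q$ is smooth. Moreover,

$$\mathbb E|X|^{\kappa'}\le C\sum_m\rho^{-m}(m^2K^m)^{\kappa'}<\infty.$$

Take $\varepsilon_0<(\log\lambda)/M$. For each fixed $\sigma>0$, the right side of (B.1) then tends to infinity with $m$. Equation (B.2) finishes the proof. ∎

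## Appendix C. The Sharp Rate

**Proof of Proposition 2.3.** By dilation invariance, $Z_t=z_\gamma(f)$ with $f=q*\mathcal N(0,\sigma^2\mathrm{Id})$. Constants below depend only on $\gamma$ and $r$. Define

$$D_I(x)=-\log\mathbb E\exp\big(-|x_I-X_I|^2/(2\sigma^2)\big),\qquad D=D_{[d]}.$$

These functions are positive and nondecreasing in $I$, and $f^I=(2\pi\sigma^2)^{-|I|/2}e^{-D_I}$. Choose $\theta\in(0,1]$ with $\gamma(U)\ge\theta$ for all nonempty up-sets. Identity (A.1) gives

$$\Phi_\gamma[f]\le\sigma^{-d}e^{-\theta D}.$$

Set $T=(2d/\theta)\log(1/\sigma)\ge1$.

*The region $D>T$.* Here $\Phi_\gamma[f]\le e^{-\theta D/2}$. Since $D(x)\ge\operatorname{dist}(x,[-r,r]^d)^2/(2\sigma^2)$, this region contributes $O(1)$.

*The region $D\le T$.* We use a standard score bound (compare Jiang and Zhang, 2009). Let $\tilde{\mathbb E}$ be expectation over $X$ with the normalized weight $\exp(D_I-|x_I-X_I|^2/(2\sigma^2))$. Then $\nabla D_I=\tilde{\mathbb E}(x_I-X_I)/\sigma^2$, and Jensen's inequality gives

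$$\exp\big(\sigma^2|\nabla D_I|^2/2\big)\le\tilde{\mathbb E}\exp\big(|x_I-X_I|^2/(2\sigma^2)\big)=e^{D_I}.$$

Hence $\sqrt{D_I}$ is $(1/\sigma)$-Lipschitz.

Partition $\mathbb R^d$ into grid cells of side $\ell=\sigma/\sqrt T$, and let $P$ be the pmf of the cell index under $f$. Suppose the cell $y$ meets $\{D\le T\}$. On this cell, each $\sqrt{D_I}$ is within $\sqrt{d/T}$ of a number at most $\sqrt T$. So $D_I$ varies by $O(1)$, and $f^I\asymp\ell^{-|I|}P^I(y_I)$ throughout the cell. By balance, the cell contributes at most $C\,\Phi_\gamma[P](y)$.

All such cells meet the $\sigma\sqrt{2T}$-neighborhood of $[-r,r]^d$, and $\sigma\sqrt{2T}=O(1)$. Their indices therefore lie in a lattice cube with $O(1/\ell)$ points per side. By (A.2), they contribute $O(\ell^{-\kappa(\gamma)})$ in total, as required. ∎

## Appendix D. Non-Polyhedrality and Undecidability

We use four external results.

- **(F1)** (Chan, 2003.) Let $b$ be a coefficient vector on $n$ variables, and put $r_k=\sum_{I\ni k}b_I$. Then $b$ is an information inequality if and only if all $r_k\ge0$ and
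$$\sum_Ib_IH(Y_I)-\sum_kr_kH(Y_k\mid Y_{[n]\setminus k})\ge0$$
is an information inequality. The latter has zero coordinate sums.
- **(F2)** (Zhang and Yeung, 1997.) For $n\le3$, the closure of the set of entropy vectors is the polyhedral cone defined by Shannon's inequalities.
- **(F3)** (Matúš, 2007.) For $n\ge4$, the cone of information inequalities is not finitely generated.
- **(F4)** (arXiv:2612.24918.) No algorithm decides, given $n$ and an integer vector $b$, whether $b$ is an information inequality.

Result (F4) is from a recent preprint. Only Theorem 2.5(b) and (c) depend on it.

**Proof of Theorem 2.5(a).** For $d\le3$, (F2) reduces (E) to one linear inequality per extreme ray. Balance and (U) are also finitely many linear conditions.

Let $d\ge4$ and suppose the safe set is a polyhedron. Its cone of feasible directions at $\mathbf e$ is then finitely generated. By Corollary 2.4, this is the cone of information inequalities with zero coordinate sums. By (F1), adding the $d$ functionals $H(Y_k\mid Y_{[d]\setminus k})$ generates all information inequalities. This contradicts (F3). ∎

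**Proof of Theorem 2.5(b).** By (F1) and (F4), validity is undecidable for integer vectors $b$ with zero coordinate sums. Given such a $b$ on $n$ variables, put $d=n+1$ and define $c$ by

$$\sum_Jc_JH(Y_J)=\sum_Ib_I\big(H(Y_{I\cup\{d\}})-H(Y_d)\big).$$

If $b$ is valid, conditioning on each value of $Y_d$ shows that $c$ is valid. Taking $Y_d$ constant gives the converse.

The vector $c$ has zero coordinate sums and zero total. Let $\gamma=\mathbf e+c/(1+\|c\|_1)$. This vector is rational and balanced, has total one, and satisfies $\gamma_{[d]}>0$, so it is regular. By Corollary 2.4, it is safe exactly when $b$ is valid. Safety is therefore undecidable.

By Lemma A.1 and continuity, $\gamma$ is unsafe exactly when $z_\gamma(P)>1$ for some positive rational pmf $P$ on some $[K]^d$. So the unsafe instances are recursively enumerable. If the safe instances were too, safety would be decidable. ∎

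**Proof of Theorem 2.5(c).** Given a rational regular $\gamma$, add two coordinates $w=(w_1,w_2)$. Define $\tilde\gamma$ by assigning

- exponent $\gamma_I$ to the marginal of $(w,x_I)$,
- exponent $-1$ to the marginal of $w$,
- exponent $+1$ to each of the marginals of $w_1$ and $w_2$.

This vector is rational and balanced. Wherever the marginal density of $w$ is positive,

$$\Phi_{\tilde\gamma}[q](w,x)=q(w_1)\,q(w_2)\,\Phi_\gamma[q(\cdot\mid w)](x),$$

and the left side vanishes elsewhere. If $\gamma$ is safe, Theorem 2.1(b) bounds the integral by one.

Suppose $\gamma$ is unsafe. Let $g_m=\sum_yP_m(y)\psi_{m,y}$, with the compact layout and aligned bumps. The computation in Lemma B.1 gives $z_\gamma(g_m)\ge\zeta^m$. Let $\chi_m$ be a smooth density that is positive exactly on the square $W_m=(\frac1{m+1},\frac1m)^2$.

Choose a smooth, compactly supported density $q_*$ that vanishes when $w\in[0,1]^2$ and whose $w_1$- and $w_2$-marginals are positive on $[0,1]$. For example, place its mass over $(-1,2)\times(3,4)$ and $(3,4)\times(-1,2)$. Set

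$$q=\Big(1-\sum_m\eta_m\Big)q_*+\sum_m\eta_m\chi_m(w)g_m(x),\qquad\eta_m=\frac{2^{-m-1}}{1+\|\chi_mg_m\|_{C^m}}.$$

The series converges in every $C^j$ norm, so $q$ is a smooth, compactly supported density. Its $w_1$- and $w_2$-marginals are bounded below on $[0,1]$, and $q(\cdot\mid w)=g_m$ for $w\in W_m$. Since $|W_m|\ge(m+1)^{-4}$, there is $c_2>0$ with

$$z_{\tilde\gamma}(q)\ge c_2\sum_m(m+1)^{-4}\zeta^m=\infty.$$

Thus $\tilde\gamma$ has an integrable endpoint for all smooth, compactly supported data exactly when $\gamma$ is safe. Part (b) completes the proof. ∎
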